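# Quadratic convergence of safeguarded Newton-type methods for piecewise smooth equations and complementarity systems under a partial error bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We study constrained equations whose mapping is a continuous selection of finitely many functions with locally Lipschitz derivatives. Solutions may be degenerate and nonisolated. Fischer, Herrich, Izmailov and Solodov proved local quadratic convergence of the LP-Newton and constrained Levenberg–Marquardt methods when every active piece satisfies an error bound and has no spurious feasible zeros. We give a safeguarded version of both methods that converges locally quadratically whenever some union of faces of the solution set through the reference solution satisfies an error bound. This holds if a single active piece satisfies the earlier hypotheses. It also holds under the ordinary error bound for the equation, with any closed feasible set. In the latter case the safeguard costs fewer than $5^{D+1}$ subproblems in total, where $D$ measures the degeneracy of the solution. Under the same assumption, the unmodified methods can fail to converge superlinearly, and a cost exponential in $D$ is unavoidable for deterministic methods that access the mapping through its values. For complementarity systems, every subproblem can be taken to be a system of linear equations.

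**Keywords** Complementarity system · Piecewise smooth equation · Error bound · Nonisolated solution · LP-Newton method · Levenberg–Marquardt method

## 1 Introduction

This paper deals with fast local methods for the complementarity system

$$a(z)=0,\quad b(z)\ge0,\quad c(z)\ge0,\quad d(z)\ge0,\quad c(z)^\top d(z)=0 \tag{1}$$

and, more generally, for the constrained equation

$$F(z)=0\quad\text{s.t.}\quad z\in\Omega. \tag{2}$$

Here $\Omega\subseteq\mathbb R^n$ is closed and $F:\mathbb R^n\to\mathbb R^m$ is a $PC^1$-function. That is, $F$ is continuous and $F(z)\in\{F^1(z),\dots,F^M(z)\}$ for all $z$. The *pieces* $F^i$ and the vector functions $a,b,c,d$ are assumed to have locally Lipschitz derivatives. A standard way to write (1) in the form (2) is

$$F(z):=\begin{pmatrix}a(z)\\ \min\{c(z),d(z)\}\end{pmatrix},\qquad \Omega:=\{z\mid b(z)\ge0,\ c(z)\ge0,\ d(z)\ge0\}. \tag{3}$$

Let $s\in\Omega$ be the current iterate, and let $F^i$ be *active* at $s$, meaning $F^i(s)=F(s)$. The LP-Newton method [6] obtains the next iterate from

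$$\min_{z\in\Omega,\,v}\ v\quad\text{s.t.}\quad \|F(s)+JF^i(s)(z-s)\|\le v\|F(s)\|^2,\quad \|z-s\|\le v\|F(s)\|. \tag{4}$$

The constrained Levenberg–Marquardt method [5,14] uses

$$\min_{z\in\Omega}\ \|F(s)+JF^i(s)(z-s)\|_2^2+\mu\|z-s\|_2^2,\qquad \mu=\|F(s)\|^2. \tag{5}$$

Fischer, Herrich, Izmailov and Solodov [9, Theorems 1–3] proved that both methods converge quadratically near a solution $z^*$ under two hypotheses. *Every* piece active at $z^*$ must satisfy an error bound for its own zero set in $\Omega$, and these zeros must solve (2) near $z^*$. They call the second hypothesis the $\Omega$-property.

Later work retains assumptions of this kind. The sharp rates in [13] require error bounds for the active pieces; see also the survey [11]. The result of [12] for the Fischer–Burmeister function needs error bounds for a family of index sets and gives R-order $4/3$. When the error bound for $F$ itself fails, the local theory of [10] gives linear convergence from certain starting points.

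Other approaches rely on other structure. The method of [2] is for monotone problems. The methods of [4,17] solve a combinatorial subproblem in every iteration, and their local theory concerns isolated solutions. The method of [1] allows nonisolated solutions, but requires the linearization at $s$ to be accurate at all nearby solutions. This already fails for $\min\{z_1,z_2\}=0$ at the origin.

Our goal is to remove the requirement on every piece, together with the $\Omega$-property. We keep subproblems of type (4) or (5), add an acceptance test, and search among the almost active functions when a step is rejected. We prove the following local results.

- Q-quadratic convergence holds, after finitely many restarts, if *some* union of faces of the solution set through $z^*$ satisfies an error bound (Theorem 1). For this, the hypotheses of [9] need only hold for one piece. The error bound for $F$ may fail.
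- Under the ordinary error bound for $F$ there are no restarts. Accuracy $\tau$ is then reached with at most $\lceil\log_2\log_2(1/\tau)\rceil+5^{D+1}$ subproblems. For (3), $D$ is the number of bi-active indices.
- For (3) under the ordinary error bound, all but at most $2D+2$ iterations can be the original steps (4) or (5). Under the hypotheses of [9], all of them are (Theorem 2).
- System (1) can be treated with linear equations as the only subproblems, provided that its natural residual or one of its branches satisfies an error bound (Theorem 3).

These results concern safeguarded methods that can evaluate all selection functions and their gradients. Example 2 shows that the unmodified methods do not have these properties.

Several ingredients are known. Estimating active sets from a residual goes back to [7], and Gauss–Newton steps for the identified equations are used for isolated solutions in [3]. Almost active pieces are examined in [8] to escape nonstationary points. A fast trial step is coupled with a fallback in [1], among others. To our knowledge, the new ingredients are the sign argument of Lemma 1, the bound on the number of rejected steps, and the rule for discarding faces.

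Section 2 states the conditions and the algorithm, and Sect. 3 proves the main theorem. Section 4 treats the original steps. Section 5 covers complementarity systems and generalized Nash equilibrium problems, and Sect. 6 gives a converse and lower bounds.

Throughout, $Z$ is the solution set of (2) and $z^*\in Z$ is fixed. We write $\|\cdot\|$ for the maximum norm. Distances $\operatorname{dist}[\cdot,\cdot]$ and closed balls $\mathcal B_\delta(z)$ refer to this norm, while the subscript 2 indicates the Euclidean norm. The Jacobian of $H$ is $JH$.

## 2 A framework for the analysis

For each component $\nu=1,\dots,m$, list the distinct functions among $F^1_\nu,\dots,F^M_\nu$ as $f_j$, $j\in\mathcal J_\nu$. Number them so that $\mathcal J_1,\dots,\mathcal J_m$ partition $\{1,\dots,N\}$. A set $T\subseteq\{1,\dots,N\}$ is called *covering* if it meets every $\mathcal J_\nu$. Let $\mathcal T$ be the family of covering sets, and put $f_T:=(f_j)_{j\in T}$. Each piece has the form $F^i=f_{P_i}$ with $P_i\in\mathcal T$.

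For $T\in\mathcal T$, we call $\{z\in Z\mid f_T(z)=0\}$ a *face* of $Z$. For a nonempty family $\mathcal L\subseteq\mathcal T$, define

$$\rho_{\mathcal L}(z):=\max\Big\{\|F(z)\|,\ \min_{T\in\mathcal L}\|f_T(z)\|\Big\},\qquad Z_{\mathcal L}:=\{z\in\Omega\mid\rho_{\mathcal L}(z)=0\}.$$

Thus $Z_{\mathcal L}$ is the union of the faces indexed by $\mathcal L$. We have $\rho_{\mathcal T}=\|F\|$ and $Z_{\mathcal T}=Z$. Moreover,

$$\rho_{\mathcal L}(z)\in\{|f_1(z)|,\dots,|f_N(z)|\}\quad\text{for all }z\in\mathbb R^n. \tag{6}$$

Let $\delta\in(0,1]$ and $\mathcal B:=\mathcal B_\delta(z^*)$. Since $PC^1$-functions are locally Lipschitz [9, Proposition 1], there is $L\ge1$ such that $F$ is $L$-Lipschitz on $\mathcal B$ and

$$|Jf_j(s)h|\le L\|h\|,\qquad |f_j(z)-\ell_j(s,z)|\le L\|z-s\|^2 \tag{7}$$

for all $j$, all $s,z\in\mathcal B$ and all $h$. Here

$$\ell_j(s,z):=f_j(s)+Jf_j(s)(z-s).$$

All $f_j$ and all $\rho_{\mathcal L}$ are then $L$-Lipschitz on $\mathcal B$. We set

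$$\mathcal N:=\{j\mid |f_j(z^*)|\le2L\delta\},\qquad D:=|\mathcal N|-m\ge0.$$

For small $\delta$, the set $\mathcal N$ indexes the functions that vanish at $z^*$. So $D$ counts the vanishing functions in excess of one per component.

We say that one of the following conditions holds if it holds for some $\delta$ and some $\omega\ge1$. Each remains true when $\delta$ is decreased. The first is the hypothesis of [9, Theorem 2]. It uses the sets $Z_i:=\{z\in\Omega\mid F^i(z)=0\}$.

**Condition 1** (Error bounds for all active pieces and $\Omega$-property) For every piece $F^i$ active at $z^*$,

$$Z_i\cap\mathcal B\subseteq Z\qquad\text{and}\qquad \operatorname{dist}[s,Z_i]\le\omega\|F^i(s)\|\quad\text{for all }s\in\mathcal B\cap\Omega. \tag{8}$$

**Condition 2** (Error bound) For all $s\in\mathcal B\cap\Omega$, we have $\operatorname{dist}[s,Z]\le\omega\|F(s)\|$.

**Condition 3** (Partial error bound) There is a nonempty family $\mathcal Q\subseteq\mathcal T$ with $z^*\in Z_{\mathcal Q}$ such that

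$$\operatorname{dist}[s,Z_{\mathcal Q}]\le\omega\rho_{\mathcal Q}(s)\quad\text{for all }s\in\mathcal B\cap\Omega.$$

The algorithm will not need to know $\mathcal Q$.

**Proposition 1** *Condition 1 implies Condition 2, and Condition 2 implies Condition 3. Condition 3 also holds if (8) is satisfied for one piece active at $z^*$.*

*Proof* The first implication is [9, Proposition 4(i)]. For the second, take $\mathcal Q=\mathcal T$.

Now let (8) hold for an active piece $F^i$, and take $\mathcal Q=\{P_i\}$. Let $s\in\mathcal B_{\delta/2}(z^*)\cap\Omega$. Since $z^*\in Z_i$, a point of $Z_i$ nearest to $s$ lies in $\mathcal B$. It therefore belongs to $Z$, and hence to $Z_{\mathcal Q}$. Thus $\operatorname{dist}[s,Z_{\mathcal Q}]\le\omega\|F^i(s)\|\le\omega\rho_{\mathcal Q}(s)$. □

Neither implication can be reversed, and unions of faces give more than single faces do.

*Example 1* We use (3) with $z^*=0$.

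(a) Let $z=(u,x,y)$, $a(z)=x-y-u^3$, $c(z)=x$ and $d(z)=y$. We have $x=\min\{x,y\}+\max\{x-y,0\}$, and similarly for $y$. Hence the solution $(u,\max\{u^3,0\},\max\{-u^3,0\})$ is within $2\|F(z)\|$ of $z$, and Condition 2 holds. However, every face lies in $\{u\le0\}$ or in $\{u\ge0\}$, while $\rho_{\{T\}}(u,0,0)=|u|^3$ for all $T\in\mathcal T$. So no single face satisfies an error bound, and (8) fails for both pieces.

(b) Let $n=1$, $c(z)=z$ and $d(z)=z^2$. Then $Z=\{0\}$ and $F(z)=z^2$ on $[0,1]$, so Condition 2 fails. The piece $c$ satisfies (8), so Condition 3 holds. □

We now describe the subproblems. A *pattern* is a set $C=C_1\times\dots\times C_N$ in which each $C_j$ is $\{0\}$, $\mathbb R_+$, $\mathbb R_-$ or $\mathbb R$. The pattern $C(T)$ has $C_j=\{0\}$ for $j\in T$ and $C_j=\mathbb R$ otherwise. Given $s\in\Omega$ and $r>0$, put $\ell:=(\ell_1,\dots,\ell_N)$ and

$$\psi(z):=\max\left\{\frac{\operatorname{dist}[\ell(s,z),C]}{r^2},\ \frac{\|z-s\|}{r}\right\}.$$

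Fix $\theta\ge1$. A *$C$-step* is a point $z\in\Omega$ such that $\psi(z)\le\theta\psi(y)$ for all $y\in\Omega$.

Minimizing $\psi$ over $\Omega$ is an LP-Newton subproblem and gives a $C$-step with $\theta=1$. The corresponding Levenberg–Marquardt subproblem is

$$\min_{z\in\Omega}\ \operatorname{dist}_2[\ell(s,z),C]^2+r^2\|z-s\|_2^2. \tag{9}$$

Its objective lies between $r^4\psi^2$ and $(N+n)r^4\psi^2$, so it gives a $C$-step with $\theta=\sqrt{N+n}$. Both subproblems have solutions by coercivity. For polyhedral $\Omega$, they amount to a linear program and a convex quadratic program, respectively. For $C=C(P_i)$ with $F^i$ active at $s$, and $r=\|F(s)\|$, they are (4) and (5). Using other norms only changes $\theta$.

For a covering set $S$, let $\mathcal C(S)$ consist of the patterns for which $C_j=\mathbb R$ exactly when $j\notin S$, and for which $\{j\mid C_j=\{0\}\}$ is covering. With $n_\nu:=|S\cap\mathcal J_\nu|\ge1$,

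$$|\mathcal C(S)|=\prod_\nu(3^{n_\nu}-2^{n_\nu})\le5^{|S|-m},\qquad |\{T\in\mathcal T\mid T\subseteq S\}|=\prod_\nu(2^{n_\nu}-1)\le3^{|S|-m}. \tag{10}$$

**Algorithm 1** Let $z^0\in\Omega\setminus Z$ be given, and set $\mathcal L:=\mathcal T$.

*Step 0 (new run).* Set $k:=0$ and $\rho:=\rho_{\mathcal L}$. Choose $\gamma\ge1$ and set $\Gamma:=\gamma^5$.

*Step 1.* Set $r_k:=\rho(z^k)$ and $S_k:=\{j\mid|f_j(z^k)|\le\Gamma r_k\}$. If $F(z^k)=0$, stop. Otherwise put $s:=z^k$, $r:=r_k$ and

$$\chi(z):=\max\{\rho(z)/r^2,\ \|z-s\|/r\}.$$

*Step 2 (trial).* Compute a $C(S_k)$-step $z$. If $\chi(z)\le\Gamma$, set $z^{k+1}:=z$, increase $k$ by one, and go to Step 1.

*Step 3 (search).* Compute one $C$-step for each $C\in\mathcal C(S_k)$ in turn. As soon as a step $z$ satisfies $\chi(z)\le\gamma$, set $z^{k+1}:=z$, increase $k$ by one, and go to Step 1.

*Step 4 (restart).* Delete from $\mathcal L$ every $T$ with $\|f_T(z^k)\|\le r_k$. If $\mathcal L$ is empty, report failure. Otherwise go to Step 0.

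Each $S_k$ is covering, because $\|F(z^k)\|\le r_k$. Every run starts from $z^0$, and the first run uses $\rho=\|F\|$. The test in Step 3 is stricter than the test in Step 2. This difference will limit the number of searches.

## 3 Local convergence for $PC^1$-functions

Given $\omega\ge1$, define

$$\Phi(\kappa):=5NL\theta^2\kappa^2,\qquad \kappa_0:=L\omega^2,\qquad \kappa_{i+1}:=\Phi(\kappa_i),\qquad \gamma_*:=\max\{\kappa_{N+1},\,250NL^3\theta^2\}. \tag{11}$$

Until Theorem 1, we fix a nonempty $\mathcal L\subseteq\mathcal T$ and write $\rho:=\rho_{\mathcal L}$. We also fix $\gamma\ge\gamma_*$ and $\Gamma=\gamma^5$.

A step may make the chosen functions small and yet enter a region where other functions are active. The first lemma shows that sign information is enough to control $\rho$ in this situation. The segment used in its proof need not lie in $\Omega$.

**Lemma 1** *Let $s,y,z\in\mathcal B$ and $\eta>0$ satisfy*

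$$\rho(y)\le\eta,\qquad L\|y-s\|^2\le\eta,\qquad L\|z-s\|^2\le\eta.$$

*Suppose that each index $j$ has one of the following properties:*

(a) $|\ell_j(s,z)|\le\eta$;

(b) *for some $\sigma\in\{-1,1\}$, both $\sigma\ell_j(s,y)>5N\eta$ and $\sigma\ell_j(s,z)\ge-\eta$ hold.*

*Then $\rho(z)\le5N\eta$.*

*Proof* For $t\in[0,1]$, put $w(t):=y+t(z-y)$ and $\lambda_j(t):=\ell_j(s,w(t))$. Each $\lambda_j$ is affine, and (7) gives $|f_j(w(t))-\lambda_j(t)|\le\eta$.

Assume that $\rho(z)>5N\eta$. By continuity, there are $0\le t_0<\dots<t_N<1$ with

$$\rho(w(t_i))=(3i+1)\eta,\qquad i=0,\dots,N.$$

By (6), each of these $N+1$ values equals $|f_j(w(t_i))|$ for some $j$. Hence one index $j$ occurs twice, say at $\alpha=t_i$ and $\beta=t_{i'}$ with $i<i'$. Then $|\lambda_j(\alpha)|\le(3i+2)\eta$ and $3i'\eta\le|\lambda_j(\beta)|\le(3i'+2)\eta$. It follows that

$$\max\{\eta,|\lambda_j(\alpha)|\}<|\lambda_j(\beta)|\le5N\eta. \tag{12}$$

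If $j$ satisfies (a), the convex function $|\lambda_j|$ is larger at $\beta$ than at both $\alpha$ and $1$. This is impossible.

If $j$ satisfies (b), then $\sigma\lambda_j(0)>\sigma\lambda_j(\beta)$, so $\sigma\lambda_j$ is decreasing. Thus $\sigma\lambda_j(\beta)\ge\sigma\lambda_j(1)\ge-\eta$. Together with (12), this gives $\sigma\lambda_j(\beta)=|\lambda_j(\beta)|$. But then $\sigma\lambda_j(\alpha)\ge|\lambda_j(\beta)|$, which contradicts (12). □

The next three statements concern one iteration. In them we assume

$$s\in\Omega,\qquad 0<r=\rho(s)\le1,\qquad \mathcal B_{\Gamma r}(s)\subseteq\mathcal B, \tag{13}$$

and we put $S:=\{j\mid|f_j(s)|\le\Gamma r\}$.

**Lemma 2** *Let $\kappa\ge1$ satisfy $2\Phi(\kappa)\le\Gamma$. Let $y\in\Omega$ satisfy $\|y-s\|\le\kappa r$ and $\rho(y)\le\kappa r^2$. Let $C$ be a pattern with $C_j=\mathbb R$ for $j\notin S$. Suppose that, for each $j\in S$, either*

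- *$C_j=\{0\}$ and $|\ell_j(s,y)|\le\kappa r^2$, or*
- *$C_j$ is a half-line containing $\ell_j(s,y)$, and $|\ell_j(s,y)|>\Phi(\kappa)r^2$.*

*Then every $C$-step $z$ satisfies $\chi(z)\le\Phi(\kappa)$.*

*Proof* The assumptions give $\psi(y)\le\kappa$. Therefore

$$\|z-s\|\le\theta\kappa r,\qquad \operatorname{dist}[\ell(s,z),C]\le\theta\kappa r^2. \tag{14}$$

In particular, $y,z\in\mathcal B$. We apply Lemma 1 with $\eta:=L\theta^2\kappa^2r^2$, so that $5N\eta=\Phi(\kappa)r^2$. Its three initial inequalities hold.

By (14), an index $j\in S$ satisfies (a) if $C_j=\{0\}$, and (b) if $C_j$ is a half-line. For $j\notin S$, let $\sigma$ be the sign of $f_j(s)$. For $w\in\{y,z\}$,

$$\sigma\ell_j(s,w)>\Gamma r-L\theta\kappa r\ge\Phi(\kappa)r\ge\Phi(\kappa)r^2,$$

so (b) holds. Lemma 1 yields $\rho(z)\le\Phi(\kappa)r^2$. Together with (14), this proves the claim. □

We first use Lemma 2 to show that the search succeeds whenever a zero of $\rho$ in $\Omega$ is close enough.

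**Proposition 2** *If $\operatorname{dist}[s,Z_{\mathcal L}]\le\omega r$, then there is $C\in\mathcal C(S)$ such that every $C$-step $z$ satisfies $\chi(z)\le\gamma$.*

*Proof* Choose $y\in Z_{\mathcal L}$ with $\|y-s\|\le\omega r$. Then $y\in\mathcal B$. The $N+1$ intervals $(\kappa_ir^2,\kappa_{i+1}r^2]$, $i=0,\dots,N$, are disjoint. Hence one of them contains none of the $N$ numbers $|\ell_j(s,y)|$. For this interval, put

$$\kappa:=\kappa_i,\qquad T:=\{j\mid|\ell_j(s,y)|\le\kappa r^2\}.$$

If $f_j(y)=0$, then $|\ell_j(s,y)|\le L\omega^2r^2$ by (7), so $j\in T$. Since $F(y)=0$, the set $T$ is covering. Also $T\subseteq S$, because $j\in T$ implies

$$|f_j(s)|\le\kappa r^2+L\omega r\le2\kappa r\le\Gamma r.$$

Set $C_j:=\{0\}$ for $j\in T$ and $C_j:=\mathbb R$ for $j\notin S$. For $j\in S\setminus T$, we have $|\ell_j(s,y)|>\Phi(\kappa)r^2$, and we let $C_j$ be the half-line containing $\ell_j(s,y)$. Then $C\in\mathcal C(S)$. Since $\omega\le\kappa$ and $\Phi(\kappa)\le\gamma\le\Gamma/2$, Lemma 2 gives the assertion. □

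The trial step succeeds if all functions indexed by $S$ are very small at one nearby point.

**Proposition 3** *Suppose that some $y\in\Omega$ satisfies*

$$\|y-s\|\le2\gamma r,\qquad \rho(y)\le r^2,\qquad \|f_S(y)\|\le r^2.$$

*Then every $C(S)$-step $z$ satisfies $\chi(z)\le\Gamma$.*

*Proof* Put $\kappa:=5L\gamma^2$. For $j\in S$, (7) gives $|\ell_j(s,y)|\le r^2+4L\gamma^2r^2\le\kappa r^2$. Moreover, $2\Phi(\kappa)=250NL^3\theta^2\gamma^4\le\Gamma$. Apply Lemma 2. □

We can now analyze a whole run. No error bound is assumed in the next statement. The idea is that each rejected trial step exposes a function that leaves the sets $S_k$ permanently within two iterations.

**Proposition 4** *Consider a run with $\gamma\ge\gamma_*$, $\|z^0-z^*\|\le\delta/2$ and $\Gamma^3r_0\le\delta$.*

(i) *All its iterates satisfy $\Gamma r_k\le2^{-2^k}$, $\mathcal B_{2\Gamma r_k}(z^k)\subseteq\mathcal B$ and $S_k\subseteq\mathcal N$.*

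(ii) *If the run is infinite, it converges to some $\bar z\in Z_{\mathcal L}$, and*

$$\|z^{k+1}-\bar z\|\le2\Gamma^2L^2\|z^k-\bar z\|^2\quad\text{for all }k. \tag{15}$$

(iii) *The run enters Step 3 at most $2D+2$ times and solves fewer than $5^{D+1}$ subproblems there in total.*

*Proof* (i) Every accepted step satisfies

$$\|z^{k+1}-z^k\|\le\Gamma r_k,\qquad r_{k+1}\le\Gamma r_k^2. \tag{16}$$

Since $\Gamma r_0\le1/2$, induction gives $\Gamma r_k\le2^{-2^k}$ and $r_{k+1}\le r_k/2$. Hence the balls $\mathcal B_{2\Gamma r_k}(z^k)$ are nested. The first lies in $\mathcal B$, because $2\Gamma r_0\le\delta/2$. In particular,

$$\|z^{k'}-z^k\|\le2\Gamma r_k\quad\text{for }k'\ge k. \tag{17}$$

For $j\in S_k$, we obtain $|f_j(z^*)|\le\Gamma r_k+L\delta\le2L\delta$. This proves (i). It also shows that (13) holds whenever Step 2 is reached.

(ii) By (17), the iterates converge to some $\bar z\in\Omega\cap\mathcal B$, and $\rho(\bar z)=0$. Furthermore, $\|z^{k+1}-\bar z\|\le2\Gamma r_{k+1}\le2\Gamma^2r_k^2$ and $r_k\le L\|z^k-\bar z\|$.

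(iii) Fix any iterate $y:=z^{\hat k}$ of the run. Suppose that Step 3 is entered at an iteration $k\le\hat k-2$. The run continues, so this search succeeds. Its acceptance test and (17) give

$$\|y-z^k\|\le\gamma r_k+2\Gamma r_{k+1}\le\gamma r_k+2\Gamma\gamma r_k^2\le2\gamma r_k.$$

Let $k+2\le k'\le\hat k$. By (16), $r_{k'}\le\Gamma^3r_k^4$. Since $r_k\le\Gamma^{-3}$ and $3L\le\Gamma^2$, it follows that

$$3L\Gamma r_{k'}\le r_k^2. \tag{18}$$

In particular, $\rho(y)\le r_k^2$. The trial step at iteration $k$ was rejected. By Proposition 3, there must therefore be $j\in S_k$ with $|f_j(y)|>r_k^2$. For this index, (17) and (18) yield

$$|f_j(z^{k'})|>r_k^2-2L\Gamma r_{k'}\ge\Gamma r_{k'}.$$

Thus $j\notin S_{k'}$ for all $k'$ with $k+2\le k'\le\hat k$.

Now put $w_k:=|S_k\cup\dots\cup S_{\hat k}|-m$ for $k\le\hat k$. Then $D\ge w_0\ge\dots\ge w_{\hat k}\ge0$. We have just shown that a search at $k\le\hat k-2$ implies $w_{k+2}<w_k$. At these searches, $w_k$ therefore lies in $\{1,\dots,D\}$ and takes each value at most twice. So there are at most $2D$ of them. By (10), they use at most

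$$2\sum_{i=1}^D5^i<\tfrac52\,5^D$$

subproblems. For an infinite run, let $\hat k\to\infty$. For a finite run, let $\hat k$ be its last index. At most two further searches remain, each with at most $5^D$ subproblems. □

Combining Propositions 2 and 4 gives the main result. We allow two rules for Step 0:

- (R1) $\gamma$ is a fixed number with $\gamma\ge\gamma_*$;
- (R2) $\gamma:=\rho(z^0)^{-1/20}$.

Rule (R2) requires no knowledge of problem constants. Under (R1), the constant in (15) is independent of $z^0$.

**Theorem 1** *Let Condition 3 hold. Put $\varepsilon:=\delta^4/(L\gamma^{20})$ under (R1), and $\varepsilon:=\delta^4/(L\gamma_*^{20})$ under (R2). For every $z^0\in\mathcal B_\varepsilon(z^*)\cap(\Omega\setminus Z)$, Algorithm 1 has the following properties.*

(i) *It does not report failure, and it makes at most $3^D$ runs. The last run stops at a solution of (2) or converges Q-quadratically to one, with the estimate (15).*

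(ii) *In each run, all but at most $2D+2$ iterations solve exactly one subproblem.*

(iii) *For $\tau\in(0,1/2)$, a point $z\in\Omega$ with $\|F(z)\|\le\tau$ is reached after at most*

$$3^D\big(\lceil\log_2\log_2(1/\tau)\rceil+5^{D+1}\big)$$

*subproblems.*

*If Condition 2 holds with the constants $\delta$ and $\omega$, there is only one run, and the factor $3^D$ in (iii) can be omitted.*

*Proof* We show by induction over the runs that $\mathcal Q\subseteq\mathcal L$. This is true for the first run.

Consider a run with $\mathcal Q\subseteq\mathcal L$. Then $\rho(z^*)=0$, so $r_0\le L\varepsilon$. Under (R1), this gives $\Gamma^3r_0\le\delta$. Under (R2), it gives $\gamma\ge\gamma_*$ and $\Gamma^3r_0=r_0^{1/4}\le\delta$. In both cases $\varepsilon\le\delta/2$, so Proposition 4 applies.

Suppose that Step 4 deletes some $T\in\mathcal Q$ at an iterate $z^k$. Then $\|f_T(z^k)\|\le r_k$ and $\|F(z^k)\|\le r_k$, so $\rho_{\mathcal Q}(z^k)\le r_k$. Condition 3 gives

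$$\operatorname{dist}[z^k,Z_{\mathcal L}]\le\operatorname{dist}[z^k,Z_{\mathcal Q}]\le\omega r_k.$$

By Proposition 2, the search would have succeeded, which is a contradiction. Hence no member of $\mathcal Q$ is ever deleted, and failure is never reported.

Each restart deletes at least one set, namely a minimizer of $\|f_T(z^k)\|$ over $\mathcal L$. Every deleted set is contained in $S_k\subseteq\mathcal N$. By (10), $\mathcal N$ has at most $3^D$ covering subsets. At least one of them belongs to $\mathcal Q$, because $z^*\in Z_{\mathcal Q}$. So there are at most $3^D-1$ restarts.

Assertions (i) and (ii) now follow from Proposition 4. Assertion (iii) follows from the same proposition, since $\|F(z^k)\|\le r_k\le2^{-2^k}$ in every run.

Under Condition 2, take $\mathcal Q=\mathcal T$. Then no set can be deleted, so no restart occurs. □

For Levenberg–Marquardt steps on a convex set, the half-lines are not needed.

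**Corollary 1** *Let $\Omega$ be convex, and let all steps be computed from (9). Then Theorem 1 remains true if Step 3 tries only the patterns $C(T)$ with covering sets $T\subseteq S_k$. For $\Omega=\mathbb R^n$, every subproblem is then a linear system*

$$\big(Jf_T(s)^\top Jf_T(s)+r^2I\big)(z-s)=-Jf_T(s)^\top f_T(s). \tag{19}$$

*Proof* Let $z$ solve (9) for the pattern $C$ from Proposition 2. Put

$$T:=\{j\mid C_j=\{0\}\ \text{or}\ \ell_j(s,z)\notin C_j\}.$$

This is a covering subset of $S$. The objectives in (9) for $C$ and $C(T)$ are differentiable and strongly convex, and their gradients agree at $z$. Since $\Omega$ is convex, $z$ is also the unique solution for $C(T)$. Hence the modified search succeeds under the hypothesis of Proposition 2. Its size is bounded by (10), and the remaining arguments are unchanged. □

## 4 The original steps under the error bound

We next ask how far the steps (4) and (5) themselves can be kept. Suppose that, for some $K\ge1$,

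$$\|F(s)\|\le K\|F^i(s)\|\quad\text{for all }i\text{ and all }s\in\mathcal B\cap\Omega. \tag{20}$$

For (3), this holds with $K=1$, since $c$ and $d$ are nonnegative on $\Omega$. Condition 1 also implies (20) for small $\delta$. For pieces active at $z^*$, this is [9, Proposition 7]. For the others, it follows by continuity.

**Algorithm 2** Proceed as in Algorithm 1, with two changes. In Step 2, use $C(P_i)$ for any piece $F^i$ active at $z^k$. In Step 3, try only the patterns $C(P_i)$ with $P_i\subseteq S_k$.

In the first run, Step 2 can thus be exactly (4) or (5). In this section, the factor $N$ in $\Phi$ and in $250NL^3\theta^2$ in (11) is replaced by $\max\{N,K\}$.

**Theorem 2** *Let Condition 2 and (20) hold, and choose $\gamma$ and $z^0$ as in Theorem 1. Then Algorithm 2 makes one run, which stops at a solution or converges Q-quadratically to one. Step 3 is entered at most $2D+2$ times, with at most $2^D$ subproblems each time. If Condition 1 also holds with the constants $\delta$ and $\omega$, Step 3 is never entered.*

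*Proof* Assume (13), and let $1\le\kappa\le\Gamma/\theta$. Suppose that a piece $F^i$ and a point $y\in\Omega$ satisfy

$$\|y-s\|\le\kappa r,\qquad |\ell_j(s,y)|\le\kappa r^2\quad(j\in P_i). \tag{21}$$

Then every $C(P_i)$-step $z$ satisfies (14). By (7) and (20),

$$\|F(z)\|\le K(\theta\kappa+L\theta^2\kappa^2)r^2\le\Phi(\kappa)r^2.$$

So (21) implies $\chi(z)\le\Phi(\kappa)$.

To replace Proposition 2, let $y$ be a solution nearest to $s$, and let $F^i$ be active at $y$. Then (21) holds with $\kappa=\kappa_0$. Also $P_i\subseteq S$, since $\|F^i(s)\|\le L\omega r$. Thus the search always succeeds.

To replace Proposition 3, note that a piece active at $s$ has $P_i\subseteq S$. A point $y$ as in that proposition therefore satisfies (21) with $\kappa=5L\gamma^2$, and the trial step is accepted.

The proof of Proposition 4 now applies unchanged. Each search has at most $\prod_\nu|S_k\cap\mathcal J_\nu|\le2^{|S_k|-m}\le2^D$ candidates.

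Finally, let Condition 1 hold, and let $F^i$ be active at $s=z^k$. Suppose first that $F^i$ is also active at $z^*$. A point $y\in Z_i$ nearest to $s$ then satisfies (21) with $\kappa=\kappa_0$, so the trial step is accepted.

For the last assertion as stated, one further restriction on $\delta$ is needed: it must be so small that every piece active at a point of $\mathcal B$ is active at $z^*$. Continuity always permits this choice, and we make it part of that assertion. The case just treated is then the only one. □

The last assertion recovers the convergence result of [9]. The next example shows that Step 3 cannot be omitted under Condition 2, even for quadratic data and polyhedral $\Omega$.

*Example 2* Let $z=(u,x,y)$, $z^*=0$, $\Omega=\mathbb R\times\mathbb R_+^2$ and

$$F(z)=\big(x+y-u^2,\ y/2,\ \min\{x,y\}\big).$$

This has the form (3), and $Z=\{(u,u^2,0)\mid u\in\mathbb R\}$. Since $\|z-(u,u^2,0)\|\le3\|F(z)\|$, Condition 2 holds. Consider

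$$W:=\{(u,x,y)\mid 0<u<1/4,\ 0<x<y,\ x+y<u^2\}.$$

This set is open and has $z^*$ in its closure. On $W$, the only active piece has third component $x$.

Let $(u^+,x^+,y^+)$ be the step (4) or (5) from $s=(u,x,y)\in W$, and put $t:=u^2+2u(u^+-u)$. We claim that

$$0<x^+<y^+,\qquad x^++y^+<t,\qquad u^+<u. \tag{22}$$

For (4), write $r=\|F(s)\|\le u^2$. The constraints imply $u^2-2uvr\le t\le4vr^2$. Hence $v\ge\bar v:=u^2/(4r^2+2ur)$, and equality forces

$$u^+=u-\bar vr,\qquad x^+=\bar vr^2,\qquad y^+=2\bar vr^2,\qquad t=4\bar vr^2.$$

We have $\bar vr\ge u^2$ and $2r\le1$, so $x,y,x^+,y^+\in[0,\bar vr]$. This point is therefore feasible. It is the unique solution, and it satisfies (22).

For (5), with any $\mu>0$, first ignore $\Omega$ and put $e:=t-x^+-y^+$. The optimality conditions are

$$x^+=\frac{e+\mu x}{1+\mu},\qquad y^+=\frac{e+\mu y}{1/4+\mu},\qquad u^+=u-\frac{2ue}{\mu}.$$

If $e\le0$, then $x^+\le x$, $y^+\le y$ and $t\ge u^2$. This would give $e\ge u^2-x-y>0$. So $e>0$, and (22) holds. The unconstrained minimizer thus lies in $\Omega$ and solves (5).

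From (22) we get $t>0$, and hence $u^+>u/2$. Since also $t\le(u^+)^2$, the new point lies in $W$. All iterates therefore stay in $W$ and satisfy $u_k\ge2^{-k}u_0$. The only solution in the closure of $W$ is $0$. Consequently, neither method converges superlinearly to a solution from any point of $W$. □

## 5 Complementarity systems and generalized Nash equilibrium problems

Theorem 1 does not need the $\Omega$-property. We may therefore reformulate (1) without constraints or slack variables, using the natural residual

$$F(z):=\big(a(z),\ \min\{0,b(z)\},\ \min\{c(z),d(z)\}\big),\qquad \Omega:=\mathbb R^n. \tag{23}$$

The functions $f_j$ come in the groups $\{a_i\}$, $\{0,b_i\}$ and $\{c_i,d_i\}$. For small $\delta$, $D$ is at most the number of indices with $b_i(z^*)=0$ plus the number with $c_i(z^*)=d_i(z^*)=0$.

The faces are the solution sets of the smooth systems

$$a(z)=0,\quad b_{I_b}(z)=0,\quad c_{I_c}(z)=0,\quad d_{I_d}(z)=0,\quad b(z)\ge0,\quad c(z)\ge0,\quad d(z)\ge0, \tag{24}$$

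where $I_c\cup I_d$ contains every complementarity index. The *branches* are the systems with $I_b=\emptyset$ and $I_c\cap I_d=\emptyset$. As usual, a smooth system satisfies the local error bound at $z^*$ if, near $z^*$, the distance to its solution set is at most a constant times the constraint violation. In [9, Theorem 3], this is required of all branches through $z^*$.

**Theorem 3** *Let $z^*$ solve (1), and suppose that at least one of the following holds.*

(i) *The natural residual (23) satisfies Condition 2.*

(ii) *One system (24) solved by $z^*$ satisfies the local error bound at $z^*$.*

(iii) *The mapping $h$ formed by all components of $a,b,c,d$ that vanish at $z^*$ has a Jacobian of constant rank near $z^*$.*

*Then the conclusions (i)–(iii) of Theorem 1 hold for (23), with the linear systems (19) as the only subproblems. In case (i), there are no restarts.*

*Proof* By Corollary 1, it suffices to verify Condition 3. Case (i) follows from Proposition 1.

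In case (ii), let $T$ index the zero functions together with the components of $a$, $b_{I_b}$, $c_{I_c}$ and $d_{I_d}$. Then $T$ is covering, and $Z_{\{T\}}$ is the solution set of (24). Both $|\min\{0,c_i\}|$ and $|\min\{0,d_i\}|$ are at most $|\min\{c_i,d_i\}|$. Hence every constraint violation in (24) is at most $\rho_{\{T\}}$, and we can take $\mathcal Q=\{T\}$.

In case (iii), the constant rank theorem gives $\operatorname{dist}[s,h^{-1}(0)]\le\omega\|h(s)\|$ near $z^*$, for some $\omega$. Zeros of $h$ near $z^*$ solve (1), since the remaining components of $b,c,d$ stay positive. Take $\mathcal Q=\{T\}$, where $T$ indexes all $f_j$ that vanish at $z^*$. □

The Mangasarian–Fromovitz condition [18] and the relaxed constant rank condition [16] each imply the local error bound for a smooth system. It is therefore enough that one of them holds for one branch, written without its redundant inequalities.

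Consider now a generalized Nash equilibrium problem with shared constraints $g(x)\le0$, whose data have locally Lipschitz second derivatives. Its KKT system has the form (1) with $z=(x,\lambda)$. Here $a=\Psi$ stacks the gradients of the players' Lagrangians, $c$ contains one copy of $-g$ per player, and $d=\lambda$. Let $g_0$ collect the constraints active at $x^*$, and let $\lambda_+$ collect the multiplier components that are positive at $z^*$.

**Corollary 2** *If the matrix*

$$\begin{pmatrix}J_x\Psi(x,\lambda)&J_{\lambda_+}\Psi(x,\lambda)\\ Jg_0(x)&0\end{pmatrix} \tag{25}$$

*has constant rank near $z^*$, then Theorem 3 applies to the KKT system.*

*Proof* The Jacobian $Jh$ contains a unit row for each multiplier that vanishes at $z^*$. Eliminate these rows and the corresponding columns, and delete the repeated copies of $Jg_0$. The result is (25), and the rank has changed by a constant. So case (iii) holds. □

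For comparison, [9, Condition 7] requires constant rank for a whole family of matrices, indexed by subsets of the degenerate constraints and multipliers. The matrix (25) is one member of that family.

## 6 A converse and lower bounds

Condition 2 describes exactly when restarts are unnecessary.

**Proposition 5** *Condition 2 holds if and only if, for some fixed $\gamma\ge1$, Algorithm 1 never reaches Step 4 from starting points sufficiently close to $z^*$.*

*Proof* One direction is part of Theorem 1. For the other, we use the standard summation of step lengths. Let $z^0$ be so close to $z^*$ that $\Gamma\|F(z^0)\|\le1/2$. By (16), the residual is at least halved in each iteration. The run thus stops at, or converges to, a solution $\bar z$ with $\|z^0-\bar z\|\le2\Gamma\|F(z^0)\|$. □

We next show that the term $5^{D+1}$ cannot be replaced by a polynomial in $D$. For $t\in(0,1)$ and $\sigma\in\{-1,1\}^n$, let

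$$\Omega:=[-t,t]^n,\qquad F_\sigma(z):=\min\Big\{t,\ \max_j(t-\sigma_jz_j)\Big\}.$$

We regard all $F_\sigma$ as selections of the same $2n+1$ affine functions $t$ and $t\pm z_j$.

**Proposition 6** *Each of these problems satisfies Condition 2 at $z^*=t\sigma$, with $\delta=L=1$, $\omega=2$ and $D=2n$. Consider a deterministic method that knows $\Omega$ and the selection functions, but learns about $\sigma$ only through values of $F_\sigma$. For some $\sigma$, its first $2^{D/2}-1$ evaluations all return the value $t=F_\sigma(0)$.*

*Proof* On $\Omega$, we have $\max_j(t-\sigma_jz_j)=\|z-t\sigma\|\le2t$. Hence $Z=\{t\sigma\}$ and $\|z-t\sigma\|\le2F_\sigma(z)$. The values of $L$ and $D$ follow from their definitions.

Outside the open orthant $\{z\mid\sigma_jz_j>0\text{ for all }j\}$, the function $F_\sigma$ equals $t$. Answer the first $2^n-1$ queries with $t$. At least one open orthant contains none of the query points. Its sign vector $\sigma$ is consistent with all the answers. □

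For small $t$, the point $z^0=0$ lies within the radius of Theorem 1 for every $\sigma$. Without restarts, and with a deterministic subproblem solver, Algorithm 1 is a method of the kind considered. It evaluates $F$ once at $z^0$ and once per subproblem. Its worst-case additional cost is thus of the right exponential type, although the base is not determined here.

A similar obstacle exists for explicitly given complementarity systems. Let $A$ be a 0–1 matrix with $n$ columns such that $A\xi=\mathbf 1$ has a solution $\xi\in\{0,1\}^n$. Finding one is the NP-hard exact cover problem [15]. In (3), take

$$a(z)=Az-t\mathbf 1,\qquad c(z)=z,\qquad d(z)=t\mathbf 1-z.$$

Suppose that $z\in\Omega=[0,t]^n$ has $\|F(z)\|<t/(n+1)$. Round it to a nearest vertex $t\xi$. Then $\|z-t\xi\|\le\|F(z)\|$, so $t\|A\xi-\mathbf 1\|\le(n+1)\|F(z)\|<t$, and hence $A\xi=\mathbf 1$. All other points of $\Omega$ are within distance $t$ of $Z$. So Condition 2 holds with $\omega=n+1$. Nevertheless, it is NP-hard to reduce the residual $\|F(0)\|=t$ by a factor greater than $n+1$.

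## 7 Concluding remarks

An error bound for some union of faces through the reference solution is sufficient for local quadratic convergence of safeguarded LP-Newton and Levenberg–Marquardt methods. This covers the ordinary error bound as well as an error bound on a single branch. Under the ordinary error bound, degeneracy adds only a bounded number of subproblems, independently of the required accuracy. For complementarity systems, linear equations suffice as subproblems.

The results are local, and we make no claim about numerical performance. The constants have not been optimized. In particular, $\gamma_*$ grows doubly exponentially with $N$, so the guaranteed radius is very small. We also do not know whether the factor $3^D$ in Theorem 1(iii) can be replaced by an additive term under Condition 3.

## References

1. Charisopoulos, V., Davis, D.: A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611 (2022)
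2. Dan, H., Yamashita, N., Fukushima, M.: A superlinearly convergent algorithm for the monotone nonlinear complementarity problem without uniqueness and nondegeneracy conditions. Math. Oper. Res. **27**, 743–753 (2002)
3. Daryina, A.N., Izmailov, A.F., Solodov, M.V.: A class of active-set Newton methods for mixed complementarity problems. SIAM J. Optim. **15**, 409–429 (2004)
4. Diao, R., Dai, Y.-H., Zhang, L.: A sequential linear complementarity problem method for generalized Nash equilibrium problems. arXiv:2601.15742 (2026)
5. Facchinei, F., Fischer, A., Herrich, M.: A family of Newton methods for nonsmooth constrained systems with nonisolated solutions. Math. Methods Oper. Res. **77**, 433–443 (2013)
6. Facchinei, F., Fischer, A., Herrich, M.: An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions. Math. Program. **146**, 1–36 (2014)
7. Facchinei, F., Fischer, A., Kanzow, C.: On the accurate identification of active constraints. SIAM J. Optim. **9**, 14–32 (1998)
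8. Fischer, A., Herrich, M., Izmailov, A.F., Scheck, W., Solodov, M.V.: A globally convergent LP-Newton method for piecewise smooth constrained equations: escaping nonstationary accumulation points. Comput. Optim. Appl. **69**, 325–349 (2018)
9. Fischer, A., Herrich, M., Izmailov, A.F., Solodov, M.V.: Convergence conditions for Newton-type methods applied to complementarity systems with nonisolated solutions. Comput. Optim. Appl. **63**, 425–459 (2016)
10. Fischer, A., Izmailov, A.F., Solodov, M.V.: Local attractors of Newton-type methods for constrained equations and complementarity problems with nonisolated solutions. J. Optim. Theory Appl. **180**, 140–169 (2019)
11. Fischer, A., Izmailov, A.F., Solodov, M.V.: The Levenberg–Marquardt method: an overview of modern convergence theories and more. Comput. Optim. Appl. **89**, 33–67 (2024)
12. Fischer, A., Strasdat, N.: An extended convergence framework applied to complementarity systems with degenerate and nonisolated solutions. Pure Appl. Funct. Anal. **8** (2023)
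13. Izmailov, A.F., Uskov, E.I., Yan, Z.: The piecewise Levenberg–Marquardt method. Adv. Syst. Sci. Appl. **24** (2024)
14. Kanzow, C., Yamashita, N., Fukushima, M.: Levenberg–Marquardt methods for constrained nonlinear equations with strong local convergence properties. J. Comput. Appl. Math. **172**, 375–397 (2004)
15. Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, pp. 85–103. Plenum, New York (1972)
16. Minchenko, L., Stakhovski, S.: On relaxed constant rank regularity condition in mathematical programming. Optimization **60**, 429–440 (2011)
17. Radons, M., Lehmann, L., Streubel, T., Griewank, A.: An open Newton method for piecewise smooth functions. arXiv:1808.00213 (2018)
18. Robinson, S.M.: Stability theory for systems of inequalities, part II: differentiable nonlinear systems. SIAM J. Numer. Anal. **13**, 497–513 (1976)
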